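\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,geometry,amsmath,amsfonts,amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\one}{\mathbf 1}
\newcommand{\RR}{\mathbb R}
\newcommand{\MM}{\mathbb M}
\newcommand{\St}{\mathcal S_n}
\newcommand{\F}{\mathcal F}
\newcommand{\T}{\mathsf T}

\begin{document}

\title{On the ergodicity coefficients that bound\\ the $k$-th eigenvalue of a stochastic matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tudisco introduced ergodicity coefficients $\tau_1\le\dots\le\tau_{n-1}$ for $n\times n$ stochastic matrices and suggested that $|\lambda_k|\le\tau_{n-k+1}$. We ask for the least $m$ such that $|\lambda_k|\le\tau_m$ always holds. We prove that, as $k\to\infty$ and uniformly in $n\ge k$, it is asymptotic to $\frac n{\sqrt k}\max\{\sqrt{1-k/n},\frac12\}$, with a change of regime at $k=3n/4$. The upper bound is explicit for all $n$ and $k$ and extends to inhomogeneous products. In the same limit, and for every $m$, the best constant in $|\lambda_k|\le c\,\tau_m$ is asymptotic to $\max\{1,n/(2m\sqrt k)\}$. Finally, the suggested inequality holds whenever $n-k+1\ge\frac12\sqrt n+\frac14$ and, for large $n$, has counterexamples whenever $n-k+1\le\frac12\sqrt n-O(n^{-1/10})$. This decides it for all but at most one index in each large order.
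\end{abstract}

\section{Introduction}
An ergodicity coefficient uses the entries of a stochastic matrix to estimate how quickly a Markov chain forgets where it started. The classical coefficients bound the second eigenvalue, and they measure the rate at which a product of stochastic matrices approaches rank one; see \cite{IS,MH}. A chain with several slow modes calls for coefficients that bound a later eigenvalue $\lambda_k$, and that measure the rate at which a product approaches rank less than $k$.

A family of candidates was proposed by Tudisco \cite{Tud}. Let $A$ be an $n\times n$ column stochastic matrix with eigenvalues $1=\lambda_1\ge|\lambda_2|\ge\dots\ge|\lambda_n|$, and set
\begin{equation}\label{taum}
\tau_m(A)=\max_{|V|=m}\ \max_j\ \sum_{i\in V}\Bigl(a_{ij}-\min_l a_{il}\Bigr),\qquad m=1,\dots,n-1 .
\end{equation}
These numbers are nondecreasing in $m$ and are computed by sorting columns. The last one is the classical coefficient $1-\sum_i\min_j a_{ij}$, which bounds $|\lambda_2|$ \cite{HRR}. Supported by numerical tests, Tudisco suggested the inequality
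\begin{equation}\label{guess}
|\lambda_k(A)|\le\tau_{n-k+1}(A)
\end{equation}
and left its range of validity open.

In \eqref{guess} the pairing between eigenvalues and coefficients is fixed in advance. Here we ask what the correct pairing is. Let $c(n,k,m)$ be the smallest constant such that $|\lambda_k(A)|\le c(n,k,m)\,\tau_m(A)$ for all column stochastic $A$ of order $n$. The identity matrix shows that $c(n,k,m)\ge1$. Let $m_*(n,k)$ be the least $m$ for which $c(n,k,m)=1$. Our main result, Theorem \ref{main}, states that
\begin{align}
m_*(n,k)&=(1+o(1))\,\frac n{\sqrt k}\,\max\Bigl\{\sqrt{1-\frac kn},\ \frac12\Bigr\},\label{int1}\\
c(n,k,m)&=(1+o(1))\,\max\Bigl\{1,\ \frac n{2m\sqrt k}\Bigr\}\label{int2}
\end{align}
as $k\to\infty$, uniformly in $n\ge k$ and $1\le m\le n-1$. The two terms in \eqref{int1} come from different obstructions. For $k\ge3n/4$ the threshold is forced by Hadamard matrices. For $k<3n/4$ it is forced by nearly periodic chains, which violate $|\lambda_k|\le\tau_m$ by too small a margin to be visible in \eqref{int2}.

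The closest earlier estimates that we know of are of two kinds. The first is Nikiforov's bound $n/(2\sqrt{k-1})$ for the $k$-th singular value of a graph \cite[Thm.\ 2.6]{Nik}; see \cite{STW} for recent improvements concerning the $k$-th largest eigenvalue. His Frobenius norm argument, combined with Schur's inequality, gives the upper bound in \eqref{int2} for $m=1$. That argument depends on all entries being small. By contrast $\tau_m$ allows one entry to carry most of a column, as in a permutation matrix. The second kind comes from Doeblin's condition, which, like \eqref{taum}, limits the probability of entering a small set. Hennion \cite[Cor.\ III.2]{Hen} shows that this probability bounds the essential spectral radius of a Markov kernel, a statement that does not locate any particular eigenvalue of a finite matrix.

In Section \ref{sec:volume} we introduce an auxiliary coefficient that measures the contraction of enclosing ellipsoids. In Section \ref{sec:upper} we compare it with $\tau_m$ and prove, in Theorem \ref{upper}, that
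$$|\lambda_k(A_1\cdots A_s)|\le\tau_m(A_1)\cdots\tau_m(A_s)\qquad\text{whenever}\qquad (k-1)m^2\ge\max\{n(n-k),\,n^2/4\}.$$
Section \ref{sec:lower} contains the matching examples and the proof of \eqref{int1} and \eqref{int2}. It ends with Theorem \ref{thm:guess}, which locates the threshold for \eqref{guess} at $n-k+1\approx\frac12\sqrt n$ and, for each large $n$, leaves at most one value of $k$ undecided.

\subsubsection*{Notation}
We write $\MM_{d,n}$ for the real $d\times n$ matrices, $\MM_n$ for $\MM_{n,n}$, and $\St$ for the nonnegative column stochastic matrices of order $n$. The vector of all ones is $\one$, the Euclidean and spectral norms are $\|\ \|$, and $x_+=\max\{x,0\}$. Singular values are denoted by $\sigma_1\ge\sigma_2\ge\cdots$. A matrix with constant column sums leaves $\one^\perp$ invariant, and for $A\in\St$ the eigenvalues of this restriction are $\lambda_2,\dots,\lambda_n$, counted with algebraic multiplicity. Throughout,
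$$2\le k\le n,\qquad 1\le m\le n-1,\qquad d=k-1,\qquad \theta=m/n .$$
If $y_i=\min_j a_{ij}$, then $\tau_m(A)$ is the largest sum of $m$ entries in a column of the nonnegative matrix $A-y\one^\T$. Hence $\tau_m$ is nondecreasing and $\tau_m/m$ is nonincreasing in $m$, that is,
\begin{equation}\label{compare}
\tau_{m'}(A)\le\max\{1,m'/m\}\,\tau_m(A).
\end{equation}

\section{An ergodicity coefficient defined by volumes}\label{sec:volume}
Let $\F$ be the set of matrices in $\MM_{d,n}$ all of whose columns have norm at most one. For $X\in\MM_{d,n}$ put
$$r(X)=\inf\bigl\{|\det M|^{1/d}:\ X=x\one^\T+MG,\ \ x\in\RR^d,\ M\in\MM_d,\ G\in\F\bigr\}.$$
This is the volume radius of the smallest ellipsoid containing the columns of $X$. We use John's theorem \cite{John} in the following form. If $r(X)>0$, then the infimum is attained with $M$ symmetric positive definite, and there is a probability vector $\pi$ such that the columns $g_j$ of the corresponding $G$ satisfy
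\begin{equation}\label{john}
\sum_j\pi_jg_j=0,\qquad \sum_j\pi_j\,g_jg_j^\T=\frac1d\,I .
\end{equation}

\begin{definition}
For $A\in\MM_n$ with constant column sums, let $\gamma_k(A)=\sup_{F\in\F}r(FA)$.
\end{definition}

Controlling several eigenvalues through volumes is a familiar idea from the theory of compound matrices; see e.g.\ \cite{WKM}. The advantage of ellipsoids is that \eqref{john} becomes available.

\begin{proposition}\label{gamma}
Let $A,B\in\MM_n$ have constant column sums.
\begin{enumerate}
\item $\gamma_k(\alpha A+y\one^\T)=|\alpha|\,\gamma_k(A)$ for all $\alpha\in\RR$ and $y\in\RR^n$.
\item $\gamma_k(AB)\le\gamma_k(A)\gamma_k(B)$.
\item $\sigma_k(A)\le\sqrt n\,\gamma_k(A)$.
\item If $A\in\St$, then
$|\lambda_k|\le|\lambda_2\cdots\lambda_k|^{1/d}=\lim_{s\to\infty}\gamma_k(A^s)^{1/s}\le\gamma_k(A)\le1$.
\item If $A\in\St$, then $\gamma_2(A)\le\tau_{\lfloor n/2\rfloor}(A)$.
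\end{enumerate}
\end{proposition}

\begin{proof}
(1) The function $r$ is absolutely homogeneous and is unchanged when the same vector is added to every column.

(2) Let $\one^\T B=\rho\one^\T$. If $FA=x\one^\T+MG$ with $G\in\F$, then $FAB=\rho x\one^\T+MGB$. Thus $r(FAB)\le|\det M|^{1/d}\,r(GB)\le|\det M|^{1/d}\gamma_k(B)$. Take the infimum over such representations and then the supremum over $F$.

(3) Let $\Pi=I-\frac1n\one\one^\T$, and let $\bar\sigma(A)$ be the geometric mean of the $d$ largest singular values of $A\Pi$. We claim that
\begin{equation}\label{equiv}
n^{-1/2}\,\bar\sigma(A)\le\gamma_k(A)\le n^{1/2}\,\bar\sigma(A).
\end{equation}
Every element of $\F$ has norm at most $\sqrt n$, and every $d\times n$ matrix with orthonormal rows belongs to $\F$. Take as rows of $F$ the first $d$ left singular vectors of $A\Pi$. If $FA=x\one^\T+MG$ with $G\in\F$, then $FA\Pi=MG\Pi$, so
$$\bar\sigma(A)^{2d}=\det\bigl(MG\Pi G^\T M^\T\bigr)\le n^d(\det M)^2 .$$
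This is the first inequality. For the second, let $F\in\F$ be arbitrary and take a polar decomposition $FA\Pi=MG$, where $G$ has orthonormal rows. Then $r(FA)=r(FA\Pi)\le(\det M)^{1/d}\le\|F\|\,\bar\sigma(A)$. This proves \eqref{equiv}. Since $A-A\Pi$ has rank at most one, $\sigma_k(A)\le\sigma_d(A\Pi)\le\bar\sigma(A)$, and (3) follows.

(4) We have $A^s\Pi=(A\Pi)^s$, and the eigenvalues of $A\Pi$ are $\lambda_2,\dots,\lambda_n,0$. Yamamoto's theorem \cite{Yam} says that $\sigma_i(X^s)^{1/s}\to|\lambda_i(X)|$ for every square matrix $X$. Together with \eqref{equiv} it gives the value of the limit, which is at most $\gamma_k(A)$ by (2). Finally, $FA\in\F$ for all $F\in\F$, so $\gamma_k(A)\le1$.

(5) For $d=1$, $r(X)$ is half the difference between the largest and the smallest entry of $X$. Hence $\gamma_2(A)=\frac12\max_{j,l}\sum_i|a_{ij}-a_{il}|$ is Dobrushin's coefficient \cite{Dob}. After exchanging $j$ and $l$ if necessary, the set $V=\{i:a_{ij}>a_{il}\}$ has at most $\lfloor n/2\rfloor$ elements, and
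$\frac12\sum_i|a_{ij}-a_{il}|=\sum_{i\in V}(a_{ij}-a_{il})\le\tau_{\lfloor n/2\rfloor}(A)$.
\end{proof}

If all entries of $A\in\St$ are at least $T$, the classical bound gives $|\lambda_2|\le1-nT$. The next lemma allows entries below $T$ at a price measured in the Euclidean norm. Pairing \eqref{john} with the Cauchy--Schwarz inequality is a standard device for projection constants, as in the Kadec--Snobar theorem \cite{KS}.

\begin{lemma}\label{trunc}
Let all columns of $B\in\MM_n$ have sum $\rho$. For every $T\in\RR$,
$$\gamma_k(B)\le\rho-nT+\Bigl(\frac{nk}{k-1}\,\max_j\sum_i(T-b_{ij})_+^2\Bigr)^{1/2}.$$
\end{lemma}

\begin{proof}
The right-hand side is nonnegative, because $nT-\rho\le\sum_i(T-b_{ij})_+$ for each $j$. So let $F\in\F$ have columns $f_i$ and satisfy $r(FB)>0$. Write $FB=x\one^\T+MG$ as in John's theorem and set $L_{ij}=1-f_i^\T g_j$. Then $L_{ij}\ge0$, and \eqref{john} gives, for every $i$,
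$$\sum_j\pi_jL_{ij}=1,\qquad \sum_j\pi_jL_{ij}^2=1+\frac{\|f_i\|^2}d\le\frac kd .$$
By the inequality of arithmetic and geometric means and by \eqref{john},
$$r(FB)\le\frac{\operatorname{tr}M}d=\sum_j\pi_j\,g_j^\T(x+Mg_j)=\sum_{i,j}\pi_jb_{ij}\,f_i^\T g_j=\rho-\sum_{i,j}\pi_jb_{ij}L_{ij}.$$
Since $b_{ij}\ge T-(T-b_{ij})_+$ and $L_{ij}\ge0$, the last expression is at most
$$\rho-nT+\sum_{i,j}\pi_j(T-b_{ij})_+L_{ij}.$$
The Cauchy--Schwarz inequality with weights $\pi_j$ completes the proof.
\end{proof}

\section{Upper bounds for matrices and their products}\label{sec:upper}
To apply Lemma \ref{trunc} we must maximize its right-hand side over the columns that a given value of $\tau_m$ permits. We first reduce this to two cases. One corresponds to a column with a single spike above a constant background, the other to a column with about the smallest possible support.

Fix $\theta<\beta\le1$ and $z>0$, and put
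$$\Delta=\beta-\theta,\qquad t_0=\frac{\Delta}{1-\theta},\qquad w(t)=z^2-(z-t)_+^2 .$$
For $0<t\le1$ let $q(t)=m-(m-1)t$, so that $q(t)\ge1$, and define
$$e(t)=z^2-\frac1n\Bigl[w(q(t))+\Bigl(m-1+\frac{n\Delta}t\Bigr)w(t)\Bigr].$$

\begin{lemma}\label{extreme}
Let $p\in\RR^n$ be nonnegative with sum $n\beta$, and suppose that its $m$ largest entries have sum at most $m$. Then, both for $t_1=1$ and for $t_1=\min\{1,n\Delta\}$,
$$\frac1n\sum_i(z-p_i)_+^2\le\max\{e(t_0),e(t_1)\}.$$
\end{lemma}

\begin{proof}
The left-hand side is $z^2-\frac1n\sum_iw(p_i)$, where $w$ is concave and $w(0)=0$. Arrange that $p_1\ge\dots\ge p_n$. Moving mass from the last positive entry to the first does not increase $\sum_iw(p_i)$. As $n\beta>m$, we may therefore assume that $p_1+\dots+p_m=m$.

Let $t=p_{m+1}$. Then $t\le1$ and $t\le n\Delta\le(n-m)t$, so $t_0\le t\le t_1$. The first $m$ entries are at least $t$, and concavity gives $\sum_{i\le m}w(p_i)\ge w(q(t))+(m-1)w(t)$. The other entries lie in $[0,t]$ and have sum $n\Delta$, so $\sum_{i>m}w(p_i)\ge n\Delta\,w(t)/t$. Thus the left-hand side is at most $e(t)$.

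For $t\le z$ we have $w(t)/t=2z-t$, so $e$ is convex there. For $z\le t\le1$ the function $e(t)=z^2(1-\theta-\Delta/t)$ is increasing. Hence $e$ attains its maximum over $[t_0,t_1]$ at an endpoint.
\end{proof}

\begin{lemma}\label{key}
Let $A\in\St$, and suppose that $m<n/2$ and $dm^2\ge n^2/4$. Then
\begin{enumerate}
\item $\gamma_k(A)\le\tau_m(A)$, provided that also $dm^2\ge n(n-k)$;
\item $\gamma_k(A)\le(1+2\theta)\,\tau_m(A)$ in any case.
\end{enumerate}
\end{lemma}

\begin{proof}
The assumptions force $m\ge2$, because $m=1$ would give $4(n-1)\ge n^2$ and so $n=2$. In particular $n\ge5$. Let $y_i=\min_ja_{ij}$. If $\tau_m(A)=0$, then $A=y\one^\T$ and $\gamma_k(A)=0$. Otherwise put $B=(A-y\one^\T)/\tau_m(A)$, so that $\gamma_k(A)=\tau_m(A)\gamma_k(B)$. The columns of $B$ are nonnegative with a common sum $\rho\in[1,n/m]$. If $\rho=1$, then $\gamma_k(B)\le1$ and we are done. So assume that $\beta=\theta\rho$ lies in $(\theta,1]$.

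Let $K=\sqrt{k/d}$. Lemma \ref{trunc} with $T=z/m$, and Lemma \ref{extreme} applied to the columns of $mB$, give
\begin{equation}\label{reduced}
\theta\,\gamma_k(B)\le\beta-z+K\max\{e(t_0),e(t_1)\}^{1/2}.
\end{equation}
The conditions $dm^2\ge n^2/4$ and $dm^2\ge n(n-k)$ are equivalent, respectively, to
\begin{align}
K^2&\le1+4\theta^2,\label{H1}\\
K^2(1-1/n)&\le1+\theta^2.\label{H2}
\end{align}
To prove (1) it suffices, by \eqref{reduced}, to choose $z>\Delta$ and one of the two values of $t_1$ so that
\begin{equation}\label{goal}
K^2e(t)\le(z-\Delta)^2\qquad\text{for }t=t_0\text{ and }t=t_1 .
\end{equation}

We begin with an observation about $t_0$. Writing $q_0=q(t_0)$, we have
\begin{equation}\label{et0}
e(t_0)=\frac1n(z-q_0)_+^2+\Bigl(1-\frac1n\Bigr)(z-t_0)_+^2 .
\end{equation}
Suppose that $t_0\le z\le q_0$, and set
$$\eta=\frac{t_0-\Delta}{z-\Delta}=\frac{\theta\Delta}{(1-\theta)(z-\Delta)}\in[0,1].$$
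By \eqref{H2}, $K^2e(t_0)\le(1+\theta^2)(1-\eta)^2(z-\Delta)^2$. Since $(1+2\eta+3\eta^2)(1-\eta)^2\le1$, inequality \eqref{goal} holds at $t_0$ whenever
\begin{equation}\label{crit}
t_0\le z\le q_0\qquad\text{and}\qquad 2\eta+3\eta^2\ge\theta^2 .
\end{equation}
Now put $\omega=\theta(1-\theta)$ and distinguish two cases.

\smallskip
\emph{Case 1: $\Delta\le\omega/2$.} Take $z=2\Delta/\omega$ and $t_1=\min\{1,n\Delta\}$. Then $t_0\le z\le1\le q_0$ and $\eta\ge\theta\Delta/((1-\theta)z)=\theta^2/2$, so \eqref{crit} holds. Since $2\le m\le n-2$,
$$\frac{n\Delta}z=\frac{m(n-m)}{2n}\ge1-\frac2n .$$
Therefore $t_1\ge(1-2/n)z$ and $w(t_1)\ge(1-4/n^2)z^2\ge(1-1/n)z^2$. Also $w(q(t_1))=z^2$ and $n\Delta/t_1\ge1$. It follows that $e(t_1)\le(1-1/n)(1-\theta)z^2$, and \eqref{H2} yields
$$K^2e(t_1)\le(1+\theta^2)(1-\theta)z^2\le(1-\omega)z^2\le(1-\omega/2)^2z^2=(z-\Delta)^2 .$$

\emph{Case 2: $\Delta>\omega/2$.} Take $t_1=1$ and $z=\beta+v$, where
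$$v=\max\Bigl\{1-\beta,\ \frac\beta{2\theta}\Bigr\}.$$
Then $z\ge1$. The number $Y=2\theta v$ either equals $\beta$ or lies in $[\beta,1-\beta]$. In both situations $Y^2+\beta(1-\beta)\le Y$. Using \eqref{H1} and $4\beta(1-\beta)\le1$, we obtain
\begin{equation}\label{flat}
K^2\bigl(v^2+\beta(1-\beta)\bigr)\le v^2+Y^2+\beta(1-\beta)+\theta^2\le(v+\theta)^2=(z-\Delta)^2 .
\end{equation}
Since $e(1)=(1-\beta)z^2+\beta(z-1)^2=v^2+\beta(1-\beta)$, this proves \eqref{goal} at $t_1$.

Suppose that $z>q_0$. Then $z>1$, so $v=\beta/(2\theta)$. The entries of $(q_0,t_0,\dots,t_0)\in\RR^n$ have mean $\beta$ and variance $(q_0-\beta)(\beta-t_0)$. Here $q_0-\beta<v$ and $\beta-t_0=\theta(1-\beta)/(1-\theta)$. Hence \eqref{et0} gives
$$e(t_0)=v^2+(q_0-\beta)(\beta-t_0)\le v^2+\frac{\beta(1-\beta)}{2(1-\theta)}\le v^2+\beta(1-\beta),$$
and \eqref{goal} at $t_0$ follows from \eqref{flat}.

Suppose instead that $z\le q_0$. We check \eqref{crit}, noting that $t_0\le1\le z$. If $z=1$, then $\eta\ge\theta\Delta/(1-\theta)\ge\theta^2/2$. If $z>1$, then
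$$\frac{z-\Delta}\Delta=\frac{1+2\theta}{2\Delta}+\frac1{2\theta}\le\frac{3(1+\theta)}{2\omega},\qquad\text{so}\qquad\eta\ge\frac{2\theta^2}{3(1+\theta)} .$$
Consequently
$$2\eta+3\eta^2\ge\theta^2\,\frac{4(1+\theta+\theta^2)}{3(1+\theta)^2}\ge\theta^2,$$
as the numerator exceeds the denominator by $(1-\theta)^2$. This proves (1).

\smallskip
For (2), make the choices of Case 2 whatever the value of $\Delta$. In that case, \eqref{H2} and $\Delta>\omega/2$ were used only to treat $e(t_0)$ when $z\le q_0$. For this term we now use $K\le1+2\theta^2$, which follows from \eqref{H1}:
$$\beta-z+K\sqrt{e(t_0)}\le K(\beta-t_0)+(K-1)v\le\theta\Bigl(K\,\frac{1-\beta}{1-\theta}+Y\Bigr).$$
As $Y=\max\{2\theta(1-\beta),\beta\}$, the last bracket is a decreasing function of $\beta\in[\theta,1]$. Its value at $\beta=\theta$ is $K+2\omega\le1+2\theta$. Thus \eqref{reduced} gives $\gamma_k(B)\le1+2\theta$.
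\end{proof}

The explicit bound described in the introduction follows. Its second half says that the product approaches the matrices of rank less than $k$ at the rate prescribed by $\tau_m$.

\begin{theorem}\label{upper}
Let $2\le k\le n$ and $1\le m\le n-1$ satisfy
$$(k-1)\,m^2\ge\max\{n(n-k),\ n^2/4\}.$$
Then, for all $s\ge1$ and $A_1,\dots,A_s\in\St$,
$$|\lambda_k(A_1\cdots A_s)|\le\prod_{i=1}^s\tau_m(A_i),\qquad \sigma_k(A_1\cdots A_s)\le\sqrt n\,\prod_{i=1}^s\tau_m(A_i).$$
In particular $c(n,k,m)=1$.
\end{theorem}

\begin{proof}
If $m<n/2$, combine Lemma \ref{key}(1) with points 2--4 of Proposition \ref{gamma}. If $m\ge n/2$, points 2--5 of that proposition give both inequalities with $2$ in place of $k$, which is stronger.
\end{proof}

\section{Extremal matrices and the asymptotic formulas}\label{sec:lower}
Call $N$ a \emph{Hadamard order} if there is an $N\times N$ matrix $H$ with entries $\pm1$ and $HH^\T=NI$. We use two known facts.
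\begin{itemize}
\item By a theorem of Craigen \cite{Cra} (see \cite[Lemma 5]{AJM} for this formulation), there is an absolute constant $\kappa$ such that consecutive Hadamard orders $N<N'$ satisfy
\begin{equation}\label{gap}
N'-N\le\kappa N^{2/5}.
\end{equation}
\item Split $Q=H/\sqrt N$ into four blocks, with $Q_{11}$ square of order $l<\sqrt N$. Alexeev, Jasper and Mixon \cite[Lemmas 3 and 4]{AJM} show that $I-Q_{11}$ is invertible and that
\begin{equation}\label{schur}
Q'=Q_{22}+Q_{21}(I-Q_{11})^{-1}Q_{12}
\end{equation}
is orthogonal, with entries of modulus at most $1/(\sqrt N-l)$.
\end{itemize}
The matrix in point 3 below is a version of Kharaghani's construction \cite{Kha}, which Nikiforov applied to graphs in \cite[Thm.\ 2.21]{Nik}.

\begin{proposition}\label{hadamard}
Let $N$ be a Hadamard order. For every $m$ the following hold.
\begin{enumerate}
\item If $0<N-n<\sqrt N$, then $c(n,k,m)\ge\bigl(\sqrt N-(N-n)\bigr)/(2m)$ for all $k$.
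\item If $N\le n$, then $c(n,k,m)\ge\sqrt N/(2m)$ for $k\le N-1$.
\item If $h$ is an integer with $1\le h<N$ and $hN\le n$, then $c(n,k,m)\ge N/(2m)$ for $k\le h^2+1$.
\end{enumerate}
\end{proposition}

\begin{proof}
Suppose that $M\in\MM_n$ has entries in $[-1,1]$, constant column sums $\alpha$, and at least $k-1$ eigenvalues of modulus $\mu>0$ on $\one^\perp$. Then $M\ne-\one\one^\T$, so $n+\alpha>0$ and $A=(\one\one^\T+M)/(n+\alpha)$ belongs to $\St$. We have $|\lambda_k(A)|\ge\mu/(n+\alpha)$ and $\tau_m(A)\le2m/(n+\alpha)$. Hence $c(n,k,m)\ge\mu/(2m)$, and it remains to construct $M$.

Normalize $H$ so that its first row and column consist of ones. Then $Q=H/\sqrt N$ exchanges the first canonical vector $e_1$ with $u=\one/\sqrt N$.

(1) Form \eqref{schur} with $l=N-n$. Eliminating the first $l$ coordinates from $Q(e_1+u)=e_1+u$ gives $Q'\one=\one$. By orthogonality $\one^\T Q'=\one^\T$. Take $M=(\sqrt N-l)Q'$.

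(2) Replace the first column of $H$ by zero. The resulting matrix has zero column sums. It agrees with $\sqrt N\,Q$ on the $Q$-invariant space $\{e_1,u\}^\perp$, which has dimension $N-2$. Pad it with zeros to order $n$.

(3) Let $R$ consist of $h$ rows of $H$ other than the first, so that $RR^\T=NI$ and $R\one=0$. In the standard basis of $\MM_{h,N}$, the map $X\mapsto RX^\T R$ has a matrix of order $hN$ with entries $\pm1$ and zero column sums. It sends $ZR$ to $NZ^\T R$ for every $Z\in\MM_h$, and the entries of $ZR$ sum to zero. Thus it has $h^2$ eigenvalues $\pm N$ on $\one^\perp$. Pad it with zeros to order $n$.
\end{proof}

The second family consists of chains that run around disjoint cycles. Most steps lead to a single state and must leak a little mass in order to keep $\tau_m$ below one. One step in each cycle spreads over $m+1$ states and needs no leak.

\begin{proposition}\label{cycles}
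Let $\ell\ge1$ and $g\ge2$ be integers with $\ell m<n$ and $g(\ell+m)\le n$. Then $c(n,k,m)>1$ for $k\le(g-1)\ell+1$.
\end{proposition}

\begin{proof}
Choose disjoint sets $S_{h,i}\subset\{1,\dots,n\}$, for $1\le h\le g$ and $i\in\mathbb Z/\ell\mathbb Z$, with $|S_{h,0}|=m+1$ and $|S_{h,i}|=1$ for $i\ne0$. Let $u_{h,i}$ be the uniform probability vector on $S_{h,i}$. Given $\varepsilon\in(0,1)$, define $A\in\St$ by letting each column with index in $S_{h,i-1}$ be
$$u_{h,0}\quad\text{if }i=0,\qquad\qquad(1-\varepsilon)u_{h,i}+\frac\varepsilon n\one\quad\text{if }i\ne0,$$
and letting all remaining columns be $\one/n$. For small $\varepsilon$,
$$\tau_m(A)\le\max\Bigl\{\frac m{m+1},\ 1-\varepsilon(1-\theta),\ \theta\Bigr\}=1-\varepsilon(1-\theta).$$
The $(g-1)\ell$ vectors $v_{h,i}=u_{h,i}-u_{g,i}$, $h<g$, are independent and lie in $\one^\perp$. Moreover $Av_{h,i-1}$ equals $v_{h,i}$ if $i=0$ and $(1-\varepsilon)v_{h,i}$ otherwise. So their span is invariant, and $A^\ell=(1-\varepsilon)^{\ell-1}I$ on it. The corresponding eigenvalues have modulus
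$$(1-\varepsilon)^{1-1/\ell}=1-\varepsilon(1-1/\ell)+O(\varepsilon^2).$$
Since $1/\ell>\theta$, this exceeds $\tau_m(A)$ when $\varepsilon$ is small enough.
\end{proof}

Together, the two families match the bounds of Section \ref{sec:upper}.

\begin{theorem}\label{main}
As $k\to\infty$, uniformly in $n\ge k$ and $1\le m\le n-1$,
$$c(n,k,m)\sim\max\Bigl\{1,\ \frac n{2m\sqrt k}\Bigr\},\qquad m_*(n,k)\sim\frac n{\sqrt k}\,\max\Bigl\{\sqrt{1-\frac kn},\ \frac12\Bigr\}.$$
\end{theorem}

\begin{proof}
Note that $n/\sqrt k\ge\sqrt k\to\infty$, so rounding quantities of this order does not affect their asymptotics. The upper bound for $m_*$ then follows from Theorem \ref{upper}. For the upper bound on $c$, let $m'=\lceil n/(2\sqrt d)\rceil$. Then $m'\sim n/(2\sqrt k)$ and $m'/n\to0$. For large $k$, Lemma \ref{key}(2), Proposition \ref{gamma} and \eqref{compare} give
$$c(n,k,m)\le(1+2m'/n)\max\{1,m'/m\}.$$

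Next we show that
\begin{equation}\label{low}
c(n,k,m)\ge(1-o(1))\,\frac n{2m\sqrt k}.
\end{equation}
Let $h=\lceil\sqrt d\,\rceil$, and let $N$ be the largest Hadamard order not exceeding $n/h$. By \eqref{gap}, $N\sim n/\sqrt k$. If $N>h$, then \eqref{low} follows from Proposition \ref{hadamard}(3). If $N\le h$, then $n\le(1+o(1))k$. In that case apply Proposition \ref{hadamard}(1) with the least Hadamard order above $n$. By \eqref{gap} it gives $c(n,k,m)\ge(1-o(1))\sqrt n/(2m)$, which again implies \eqref{low}.

Since $c\ge1$, the first formula is proved. Inequality \eqref{low} also gives $m_*\ge(1-o(1))\,n/(2\sqrt k)$, which proves the second formula for $k\ge3n/4$.

Finally let $k<3n/4$. Fix $\delta\in(0,1)$ and put
$$m=\Bigl\lfloor(1-\delta)\sqrt{n(n-k)/k}\Bigr\rfloor,\qquad \ell=\lceil n/m\rceil-1,\qquad g=\lfloor n/(\ell+m)\rfloor .$$
Both $m$ and $n/m$ tend to infinity with $k$, uniformly in $n$. So does $g$, because $n/(\ell+m)\ge\frac12\min\{m,n/m\}$. Therefore
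$$(g-1)\ell\sim\frac{n\ell}{\ell+m}\sim\frac{n^2}{n+m^2}.$$
On the other hand,
$$k(n+m^2)\le kn+(1-\delta)\,n(n-k)\le(1-\delta/4)\,n^2 .$$
Thus $(g-1)\ell\ge k$ for large $k$, and $c(n,k,m)>1$ by Proposition \ref{cycles}. As $c$ is nonincreasing in its last argument, $m_*(n,k)>m$. Letting $\delta\to0$ completes the proof.
\end{proof}

For infinitely many pairs $(n,k)$ the upper and lower bounds agree exactly.

\begin{corollary}
Let $N\ge4$ be a Hadamard order and $h$ an integer with $3N/4\le h<N$. If $n=hN$ and $k=h^2+1$, then $m_*(n,k)=N/2$ and $c(n,k,m)=\max\{1,N/(2m)\}$ for all $m$.
\end{corollary}

\begin{proof}
We have $(k-1)(N/2)^2=n^2/4\ge n(n-k)$, so $|\lambda_k|\le\tau_{N/2}$ by Theorem \ref{upper}. Now use \eqref{compare} and Proposition \ref{hadamard}(3).
\end{proof}

\subsection{The range of validity of Tudisco's inequality}
Inequality \eqref{guess} is the case $m=n-k+1$. Along this line the threshold can be located to within less than one unit.

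\begin{theorem}\label{thm:guess}
Let $2\le k\le n$, and let $\kappa$ be the constant in \eqref{gap}.
\begin{enumerate}
\item If $n-k+1\ge\frac12\sqrt n+\frac14$, then $|\lambda_k(A)|\le\tau_{n-k+1}(A)$ for every $A\in\St$.
\item If $n$ is sufficiently large and $n-k+1\le\frac12\sqrt n-\kappa n^{-1/10}$, then $|\lambda_k(A)|>\tau_{n-k+1}(A)$ for some $A\in\St$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $m=n-k+1$, so that $k-1=n-m$.

(1) If $m\ge n/2$, use points 4 and 5 of Proposition \ref{gamma}. Otherwise $n\ge3$, and we check the hypothesis of Theorem \ref{upper}. First,
$$(n-m)m^2\ge(n-1)m\ge n(m-1)=n(n-k).$$
Second, $4x^2(n-x)$ is increasing on $[0,n/2]$, and its value at $x=\frac12\sqrt n+\frac14$ is
$$n^2+\tfrac12n^{3/2}-\tfrac12n-\tfrac38n^{1/2}-\tfrac1{16}\ge n^2 .$$

(2) Let $N\le n<N'$ be consecutive Hadamard orders. By \eqref{gap},
$$\sqrt N\ge\sqrt n-\frac{n-N}{\sqrt n}>\sqrt n-\kappa n^{-1/10}>2m .$$
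If $k\le N-1$, Proposition \ref{hadamard}(2) gives $c(n,k,m)>1$. If $k\ge N$, then $m\le n-N+1=O(n^{2/5})$, and Proposition \ref{hadamard}(1) with the order $N'$ gives $c(n,k,m)\ge(\sqrt n-\kappa n^{2/5})/(2m)>1$ for large $n$.
\end{proof}

For large $n$ the interval between the two thresholds contains at most one integer. We do not have a general answer for that value of $n-k+1$.

\begin{remark}
Counterexamples occur in small orders too, even among symmetric matrices. Let $n=7$, and let $a_{ij}=\frac13$ if $i+j\equiv1,2,4\pmod7$ and $a_{ij}=0$ otherwise. This is a scaled incidence matrix of the Fano plane, and $9A^2=2I+\one\one^\T$. Hence
$$|\lambda_7(A)|=\frac{\sqrt2}3>\frac13=\tau_1(A).$$
The bound $|\lambda_n|\le\tau_1$, stated for symmetric matrices in \cite[Prop.\ 3.3]{Tud}, is therefore incorrect. Its proof takes absolute values in an inequality between Rayleigh quotients that may be negative.
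\end{remark}

Although the inequalities \eqref{guess} can fail individually, their cumulative products always hold. The argument is in the spirit of the permanent bound of Jurkat and Ryser \cite{JR}.

\begin{proposition}
For all $A\in\St$ and $2\le k\le n$,
$$|\lambda_2\lambda_3\cdots\lambda_k|\le\tau_{n-1}(A)\,\tau_{n-2}(A)\cdots\tau_{n-k+1}(A).$$
\end{proposition}

\begin{proof}
Let $B=A-y\one^\T$ with $y_i=\min_ja_{ij}$, and let $\rho$ be its column sum. The eigenvalues of $B$ are $\rho,\lambda_2,\dots,\lambda_n$. We may assume $\rho>0$, since otherwise $B=0$. The number $\rho\lambda_2\cdots\lambda_k$ is an eigenvalue of the $k$-th compound matrix of $B$, so its modulus is at most the largest absolute column sum of that matrix. Expanding the minors gives
$$\rho\,|\lambda_2\cdots\lambda_k|\le\max_{j_1<\dots<j_k}\ \sum_{i_1,\dots,i_k\ \mathrm{distinct}}b_{i_1j_1}\cdots b_{i_kj_k}.$$
Sum over $i_k,i_{k-1},\dots,i_1$ in this order. For $l\ge2$ the index $i_l$ takes $n-l+1$ values and contributes a factor of at most $\tau_{n-l+1}(A)$. The sum over $i_1$ contributes $\rho$.
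\end{proof}

\end{document}
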